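Claude

*Autonomous unpublished manuscript*

# LARGE DISTURBANCES IN DEFORMED TESSELLATION MODELS: ENTROPY AND OPTIMAL TRANSPORT

**Abstract**

In the deformed tessellation model of Blackwell and Møller, the vertices of a Voronoi tessellation receive independent Gaussian disturbances, conditioned on the edges not crossing. We ask how much of the noise survives this conditioning when its variance is large compared with the cells. We take a planar Poisson–Voronoi template and a growing square, and confine the vertices outside the square to small discs. As the variance tends to infinity, the mean squared disturbance becomes a vanishing fraction of it, and the exponential growth of the normalising constant is determined by a single entropy constant. If crossings are excluded with an additional margin, tending to zero at a suitable rate, the deformed tessellation obeys a large deviation principle whose rate depends only on the density of the displaced vertices. Under the same margin, noise on the scale of the square acts deterministically. When its centres have a limiting profile with a density, it moves them by the optimal transport map of one Jordan–Kinderlehrer–Otto step for the heat equation. No margin is needed when the noise is centred at an area-preserving rearrangement of the template, even a reflection.

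*Keywords:* deformed template; Poisson–Voronoi tessellation; crossing-free drawing; normalising constant; large deviations; optimal transport.

AMS 2020 Subject Classification: Primary 60D05. Secondary 60F10; 49Q22; 82B21.

## 1. Introduction

Blackwell and Møller [4] construct priors for planar tessellations by displacing the vertices of a Voronoi template and discarding the outcomes in which edges cross. The disturbances are Gaussian with variance $\sigma^2$ in each coordinate. The conditioning produces a normalising constant $c(\sigma^2)$ with no known closed form, and their method is designed to avoid computing it. For a fixed template and very small $\sigma$, the conditioning hardly matters. Here we ask what it does when $\sigma$ is large compared with the cells. Does the conditioned tessellation still carry noise of size $\sigma$? Which large-scale deformations does the conditioning resist?

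Our template is the Voronoi tessellation of a Poisson process of unit intensity in $\mathbb R^2$. The nuclei are drawn first and then held fixed, so we are in the setting of Section 2 of [4]. Almost surely the cells are bounded convex polygons which meet side to side, three at each vertex, and the vertices have intensity 2; see [13]. The letter $v$ always denotes a vertex of the template. Let $S=[0,L]^2$ and let $m$ be the number of vertices in $S$, so that $m/L^2\to2$ as $L\to\infty$.

A *drawing* $y$ places each vertex $v$ at a point $y_v=v+z_v$ and represents the edges by line segments. Conditions (C2) and (C3) of [4] become:

(D1) $y_v\in\operatorname{int}S$ for every $v\in S$;

(D2) the points $y_v$ are distinct, and two drawn edges meet at most in a common endpoint.

Our boundary condition differs from that of [4], where the boundary vertices are fixed exactly. We use a *soft clamp*: each vertex outside $S$ is disturbed uniformly within a small disc. For some results we also require a margin $\kappa>0$:

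(D3) if a cell has a corner in $S$, then $\pi-\angle puq\ge\kappa\|p-q\|$ for every side $pq$ and every other corner $u$ of its drawn polygon.

This keeps the corners out of a thin lens around each side, and it excludes sides longer than $\pi/\kappa$. We may take $\kappa=L^{-1}\log L$, in which case the lens around a side of unit length has width of order $L^{-1}\log L$.

We prove three results as $L\to\infty$, all with the soft clamp.

* Under (D1) and (D2), there is a finite constant $s$ such that, if $\sigma\to\infty$ at any rate,
$$\log c(\sigma^2)=m\{\log(2\pi\sigma^2)-s+o(1)\},$$
and the mean squared disturbance is $o(\sigma^2)$ (Theorem 1).
* Under (D1)–(D3), with $\kappa L\to\infty$ and $\kappa\le L^{-2/3}$, the cost of a macroscopic deformation is the relative entropy of the resulting density of vertices (Theorem 2). Shearing, folding and mixing cost nothing at exponential order.
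* Under the same conditions, take $\sigma=\tau L$ and let the centres of the noise have a limiting profile with a density. Then the vertices follow the optimal transport map of one step, of length $\tau^2$, of the scheme of Jordan, Kinderlehrer and Otto [10]. For a uniform density, (D3) can be dropped (Theorem 3).

The closest rigorous work we know concerns Gibbs models of elasticity. Kotecký and Luckhaus [11] prove large deviation principles for deformed lattices, and Cicalese, Gloria and Ruf [7] do so for random graphs with uniformly separated vertices. Both assume finite potentials of polynomial growth, which excludes a hard constraint such as (D2), and in both the free energy is defined implicitly by a limit. We borrow from [11] the soft clamp and its use in a superadditivity argument. Here the hard constraint is the only interaction, and the rate function is explicit. In the physics literature, simulations and mean field calculations have shown behaviour like that of an ideal gas in hot or compressed self-avoiding networks [15].

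For independent Gaussian particles, optimal transport appears in the limit of small noise [12], and the functional of [10] appears in a short-time expansion of the rate function [1, 9]. In Theorem 3 it appears exactly, for every fixed $\tau$. Berman [3] obtains a transport cost plus an entropy by another mechanism, a permanental interaction among all the particles. On the line our conclusion would be unsurprising, since preserving order is the same as using the optimal matching. In the plane, (D2) imposes no such monotonicity.

Section 2 specifies the prior, constructs $s$ and proves Theorem 1. Section 3 studies the action of smooth maps on drawings and proves Theorems 2 and 3. Section 4 discusses other templates and boundary conditions, including that of [4], and states what remains open.

We write $\varphi(\cdot\,;\sigma^2)$ for the density of $\mathrm N(0,\sigma^2I)$ in the plane, $|B|$ for the area of $B$, and $\Phi_\#\mu$ for the image of a measure $\mu$ under a map $\Phi$. Unless stated otherwise, limits of random quantities and terms $o(\cdot)$ are understood in probability as $L\to\infty$. "With high probability" means with probability tending to one.

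## 2. Disturbances centred at the template

### 2.1. Specification of the prior

List the corners of each cell $C$ anticlockwise, and let $C(y)$ be the closed polygon through their images under $y$. Call a closed polygon *proper* if it is simple and anticlockwise. For a polygon $P$ with distinct corners, put
$$\theta(P)=\min(\pi-\angle puq),\qquad \operatorname{mar}(P)=\min\frac{\pi-\angle puq}{\|p-q\|},$$
where the minima are over sides $pq$ and corners $u\ne p,q$, and angles are taken in $[0,\pi]$.

We use two elementary facts. First, a proper polygon that moves continuously stays proper as long as its corners are distinct and $\theta>0$. This is because, at the first failure, a corner would lie on a side not incident with it. Second, the angle between nonzero vectors $a$ and $a+h$ is at most $\pi\|h\|/\|a\|$.

Let $e_v$ be the distance from $v$ to the nearest other vertex, and let $B_v$ be the disc with centre $v$ and radius
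$$r_v=\tfrac1{100}\,(1\wedge e_v)\min_{C\ni v}(1\wedge\theta(C)).$$
Suppose that every corner of $C$ moves within its disc. The vector between two corners changes by at most $(1\wedge\theta(C))/50$ times its length. Hence each angle $\angle puq$ changes by less than $\theta(C)/7$, and
$$C(y)\text{ is proper and }\operatorname{mar}(C(y))\ge\tfrac12\operatorname{mar}(C).\tag{1}$$

The next lemma shows that (D2) can be checked one cell at a time.

**Lemma 1.** *Suppose that $y_v\in B_v$ for all but finitely many $v$. Then (D2) holds if and only if every $C(y)$ is proper.*

*Proof.* Assume (D2), so that each $C(y)$ is simple. Every neighbour of $C$ meets it in exactly one side. After deleting the corners of $C$, the boundaries of the neighbours form a closed walk through the far ends of all the edges leaving $C$. Thus the part of the drawn graph off $C(y)$ is connected. Being unbounded, it lies outside $C(y)$.

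The drawn cells therefore bound distinct faces, and two neighbours lie on opposite sides of their common edge. They traverse that edge in opposite directions, so they have the same orientation. Distant cells are proper by (1), and hence all cells are.

Conversely, suppose that every $C(y)$ is proper. Map each cell homeomorphically onto the region bounded by $C(y)$, linearly on the sides. This defines a continuous map $f$ of the plane. It is open, because neighbouring polygons lie on opposite sides of their common edge, and the three angles at a vertex sum to a positive multiple of $2\pi$.

Let $p$ lie on no drawn edge. Its number of preimages is the sum of the winding numbers of the $C(y)$ about $p$. Take a finite family of cells containing those within distance 1 of $p$ and those with a corner outside its disc. The other cells contribute zero. Within the family, interior edges cancel. The remaining edges can be moved back to their template positions without meeting $p$, so the sum is 1.

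Thus almost every point has exactly one preimage. An open map with this property is injective, which gives (D2). ∎

For a square $Q$, let $A(Q)$ be the set of drawings satisfying (D2) with $y_v\in\operatorname{int}Q$ for $v\in Q$ and $y_v\in B_v$ for $v\notin Q$. Let $A(Q,\kappa)$ be the subset on which $\operatorname{mar}(C(y))\ge\kappa$ for every cell with a corner in $Q$. Let $\nu_Q$ be the product of Lebesgue measure for each $v\in Q$ and the uniform distribution on $B_v$ for each $v\notin Q$. Put
$$Z(Q)=\nu_Q(A(Q)),\qquad Z(Q,\kappa)=\nu_Q(A(Q,\kappa)),$$
and note that $Z(Q,\kappa)\uparrow Z(Q)$ as $\kappa\downarrow0$. Writing $\nu=\nu_S$, the prior is
$$P_\sigma(\mathrm dy)=c(\sigma^2)\prod_{v\in S}\varphi(y_v-v;\sigma^2)\,\mathbf 1[y\in A(S)]\,\nu(\mathrm dy).\tag{2}$$
We write $P_\infty$ for the normalised restriction of $\nu$ to $A(S)$.

### 2.2. Bounds on the volume of drawings

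Put $\ell_v=-\log(|B_v|/4)$, which exceeds 1, and $\Lambda(B)=\sum_{v\in B}\ell_v$. We need two estimates for the template.

**Lemma 2.** (a) $\mathrm E\,\Lambda([0,1]^2)<\infty$.

(b) *With high probability, every cell meeting $S$ has diameter at most $\log L$ and satisfies $\operatorname{mar}(C)\ge2L^{-3/5}$.*

*Proof.* Let $C$ have diameter $D$ and $N$ corners, and let $d$ be the distance from its nucleus to the second nearest other nucleus. Then $C$ contains a half-disc of radius $d/2$, facing away from the nearest other nucleus. So $d\le D$, and $C$ has width at least $d/2$ in every direction.

Suppose that $\theta=\pi-\angle puq\le1$ for a side $pq$ and a corner $u$. Take $pq$ horizontal, with $C$ above it. The angles of the triangle $puq$ at $p$ and $q$ sum to $\theta$. Hence $u$ has height at most $D\theta$, and a supporting line at $u$ has slope at most $\tan\theta$ in absolute value. So $C$ has height at most $D\theta+D\tan\theta\le3D\theta$. It follows that
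$$1\wedge\theta(C)\ge\frac d{6D},\qquad \operatorname{mar}(C)\ge\frac d{6D^2}.\tag{3}$$

For the typical cell, Slivnyak's theorem gives
$$\mathrm P^0(d<t)\le\tfrac12(\pi t^2)^2,\qquad \mathrm P^0(D>2t)\le6e^{-\pi t^2/6}.$$
For the second bound, divide the disc of radius $t$ about the nucleus into six equal sectors. If each contains another nucleus, the cell lies in the disc. Neighbouring nuclei lie within distance $2D$, so $N$ has moments of all orders.

The expected number of cells meeting $S$ with a given property is at most the $\mathrm P^0$-expectation of $(L+2D)^2$ on that property. This tends to zero for $\{D>\log L\}$ and for $\{D\le\log L,\ d<L^{-11/20}\}$. Now (3) gives (b).

By stationarity and (3), the factor involving $\theta(C)$ in $r_v$ contributes at most $2\mathrm E^0[N\log(6D/d)]<\infty$ to (a). It remains to consider $e_v$. Let $\varrho$ be the distance from $v$ to its three nuclei. If $e_v<t$, a fourth nucleus lies within distance $\varrho+2t$ of $v$. For the typical vertex, $\pi\varrho^2$ is Gamma$(2,1)$ distributed, and the other nuclei form a Poisson process outside the disc of radius $\varrho$ [13]. Therefore
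$$\mathrm E\,\#\{v\in[0,1]^2:e_v<t\}=O(t),\qquad 0<t\le1,\tag{4}$$
which completes the proof of (a). ∎

The upper bound rests on a theorem of Ajtai, Chvátal, Newborn and Szemerédi [2]: there is an absolute constant $K_0$ such that any $n$ points in the plane carry at most $K_0^n$ crossing-free straight-line graphs. General position is no restriction, since such graphs remain crossing-free when the points move slightly.

**Lemma 3.** *Put $K=3K_0^4$. If $Q$ contains $n$ vertices and $f\ge0$ is measurable, then*
$$\int_{A(Q)}\prod_{v\in Q}f(y_v)\,\nu_Q(\mathrm dy)\le\frac{K^n}{n!}\Big(\int_Qf\Big)^n.$$

*Proof.* Fix the positions of the outside vertices and an unordered set of $n$ points in $Q$. It suffices to show that at most $K^n$ assignments of the inside vertices to these points satisfy (D2).

The edges with an end in $Q$ form a crossing-free graph on a given set of at most $4n$ points. There are at most $K_0^{4n}$ such graphs. Order the inside vertices so that each is adjacent to an outside vertex or to an earlier one. Given the graph, each vertex in turn has at most three possible positions. ∎

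Suppose that $Q$ has side at least 1. Then $|B_v\cap Q|\ge|B_v|/4$ for $v\in Q$. Using (1), Lemma 1 and Lemma 3 with $f=1$, we obtain
$$-\Lambda(Q)\le\log Z(Q)\le|Q|+\Lambda(Q)\log K.\tag{5}$$
Cover $Q$ by unit squares and apply Lemma 2(a). This shows that $\Lambda(Q)/|Q|$, and hence $|Q|^{-1}\log Z(Q)$, is uniformly integrable over all such $Q$.

### 2.3. Existence of the entropy

At exponential order, drawings with bounded disturbances already account for almost all the volume of $A(S)$.

**Proposition 1.** *There is a finite constant $s$ such that $m^{-1}\log Z(S)\to s$. Moreover, for each $\varepsilon>0$ there is an $M$, not depending on $L$, such that with high probability the set*
$$A_M=\{y\in A(S,L^{-3/5}):\|y_v-v\|\le2M\text{ for all }v\}$$
*satisfies $\nu(A_M)\ge e^{(s-\varepsilon)m}$.*

*Proof.* Define
$$2s=\limsup_{M\to\infty}M^{-2}\,\mathrm E\log Z([0,M]^2),$$
which is finite by (5). For $M\ge3$, let $Q=[0,M]^2$ and $Q^+=[-2\log M,M+2\log M]^2$. Choose $\kappa_M>0$ so that $Z(Q,\kappa_M)\ge Z(Q)/2$ with probability at least $1-1/M$. Call $Q$ *good* if this inequality holds and every cell meeting $Q$ has diameter at most $\log M$. Put
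$$Y(Q)=\begin{cases}\log Z(Q)-\log2-\Lambda(Q^+\setminus Q)&\text{if $Q$ is good},\\-\Lambda(Q^+)&\text{otherwise.}\end{cases}$$

As $M\to\infty$, the probability that $Q$ is good tends to one, by Lemma 2(b). Uniform integrability then gives $\mathrm E|Y(Q)-\log Z(Q)|=o(M^2)$. So, given $\delta>0$, we can fix $M$ with
$$\mathrm EY(Q)\ge(2s-\delta)|Q^+|.$$

Fill $S$ with a grid of translates $Q_i^+$ of $Q^+$, starting at the origin. This leaves a remainder $S_0$ of area $O(L)$. Let $Q_i\subset Q_i^+$ be the corresponding translates of $Q$. Consider the drawings with the following properties.

* In each good $Q_i$, the vertices are placed in $\operatorname{int}Q_i$, and every cell with a corner in $Q_i$ is proper with margin at least $\kappa_M$.
* Every other vertex of $S$ is placed in $B_v\cap\operatorname{int}S$, and every vertex outside $S$ in $B_v$.

A cell with no corner in a good square is covered by (1). So, by Lemmas 1 and 2(b), with high probability all these drawings belong to $A_M$.

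A cell with a corner in a good $Q_i$ lies in the interior of $Q_i^+$, together with the discs about its corners. The constraints for different good squares therefore involve disjoint sets of vertices. Hence the measure of our set of drawings is
$$\prod_{Q_i\text{ good}}Z(Q_i,\kappa_M)\prod_v|B_v\cap S|,$$
where the second product is over the vertices of $S$ lying in no good square. Its logarithm is at least $\sum_iY(Q_i)-\Lambda(S_0)$. The Poisson process is mixing, so the ergodic theorem gives, with high probability,
$$L^{-2}\log\nu(A_M)\ge2s-2\delta.$$
Since $m/L^2\to2$, this proves the second assertion.

Now let $\xi_L=L^{-2}\log Z(S)-2s$. We have shown that its negative part tends to zero in probability, and hence in mean. By the definition of $s$, $\limsup\mathrm E\xi_L=0$. So the positive part also tends to zero in mean. ∎

### 2.4. Results

Without conditioning, the mean squared disturbance would be $2\sigma^2$.

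**Theorem 1.** *Consider the prior (2), and let $\sigma=\sigma(L)\to\infty$ at any rate. Then*

(a) $m^{-1}\log c(\sigma^2)-\log(2\pi\sigma^2)\to-s$;

(b) $\displaystyle\frac1{m\sigma^2}\int\sum_{v\in S}\|z_v\|^2\,\mathrm dP_\sigma\to0$;

(c) $\sup\,(\mathrm dP_\sigma/\mathrm dP_\infty)\le e^{o(m)}$.

*Proof.* Put $R(y)=\sum_{v\in S}\|z_v\|^2/(2\sigma^2)$ and $\zeta=\int e^{-R}\,\mathrm dP_\infty$. For every $M$,
$$1\ge\zeta\ge e^{-2M^2m/\sigma^2}\nu(A_M)/Z(S).$$
So $m^{-1}\log\zeta\to0$ by Proposition 1. Part (a) follows from $c(\sigma^2)=(2\pi\sigma^2)^m/(\zeta Z(S))$, and (c) from $\mathrm dP_\sigma/\mathrm dP_\infty=e^{-R}/\zeta$. Finally, Jensen's inequality gives
$$\int R\,\mathrm dP_\sigma\le\log\int e^R\,\mathrm dP_\sigma=-\log\zeta,$$
which proves (b). ∎

Part (b) follows trivially from (D1) when $\sigma/L\to\infty$, so its content lies in the range $\sigma=O(L)$. Part (c) shows that large values of $\sigma$ all give nearly the same prior, in the sense that the Kullback–Leibler divergence per vertex from $P_\infty$ vanishes. The proof also shows that, for $\kappa\le L^{-2/3}$, condition (D3) has prior probability $e^{-o(m)}$.

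## 3. Macroscopic deformations

Throughout this section the margin $\kappa=\kappa(L)$ satisfies
$$\kappa L\to\infty,\qquad\kappa\le L^{-2/3}.\tag{6}$$

### 3.1. Specification of the rate function

Let $\lambda$ be Lebesgue measure on $U=[0,1]^2$. Let $\mathcal P$ be the space of probability measures on $U\times U$ with the weak topology, which is compact and metrisable. We summarise a family $(y_v)_{v\in S}$ of points of $S$ by
$$\gamma_y=\frac1m\sum_{v\in S}\delta_{(v/L,\;y_v/L)}\in\mathcal P.$$
Let $\Gamma\subset\mathcal P$ consist of the measures with first marginal $\lambda$. For a Borel map $\Psi:U\to U$, put $\gamma_\Psi=(\mathrm{id},\Psi)_\#\lambda\in\Gamma$.

The first marginal of $\gamma_y$ does not depend on $y$, and it tends to $\lambda$ by the ergodic theorem. By compactness, any given neighbourhood of $\Gamma$ therefore contains every $\gamma_y$, with high probability.

For a probability measure $\mu$ on $U$, let $H(\mu)=\int g\log g\,\mathrm d\lambda$ if $\mu$ has a density $g$, and $H(\mu)=\infty$ otherwise. The Donsker–Varadhan formula [8] states that
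$$H(\mu)=\sup_f\int\log f\,\mathrm d\mu,\tag{7}$$
where the supremum is over continuous, strictly positive probability densities on $U$. Writing $\gamma_2$ for the second marginal of $\gamma$, define
$$I(\gamma)=\begin{cases}H(\gamma_2)&\text{if }\gamma\in\Gamma,\\ \infty&\text{otherwise.}\end{cases}$$
This function is lower semicontinuous.

### 3.2. The action of smooth maps

Let $\mathcal G$ be the group of time-one maps of smooth time-dependent vector fields supported in a compact subset of $\operatorname{int}U$. For $\Phi\in\mathcal G$, let $J_\Phi$ be its Jacobian determinant and put $\Phi_L(p)=L\Phi(p/L)$. The drawing $\Phi_Ly$ has vertices $\Phi_L(y_v)$, again joined by straight edges. The purpose of the margin is to make this operation preserve (D2).

**Lemma 4.** *For each $\Phi\in\mathcal G$ there is a constant $K_\Phi$ with the following property. If $L\ge K_\Phi$ and $\kappa'L\ge K_\Phi$, then $\Phi_L$ maps $A(S,\kappa')$ into $A(S,\kappa'/K_\Phi)$, and for measurable $A\subseteq A(S,\kappa')$,*
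$$\nu(\Phi_LA)=\int_A\prod_{v\in S}J_\Phi(y_v/L)\,\nu(\mathrm dy).\tag{8}$$

*Proof.* Let $(\Phi^t)_{0\le t\le1}$ be the flow from the identity to $\Phi$, and write $h=\Phi^t_L$. For large $L$, the map $h$ preserves $\operatorname{int}S$ and fixes the discs $B_v$, $v\notin S$, pointwise. So (8) is a change of variables. There is a $B\ge2$, independent of $t$ and $L$, such that
$$\|Dh\|\le B,\qquad\|Dh^{-1}\|\le B,\qquad\|D^2h^{-1}\|\le B/L.$$

Consider a side $pq$ and another corner $u$ of a drawn cell, with images $p',q',u'$ under $h$. The quantity $\theta=\pi-\angle puq$ is the angle between $u-p$ and $q-u$. Define $\theta'$ in the same way for the images. We claim that
$$\theta\le B^2\theta'+\pi B^3\|p-q\|/L.\tag{9}$$

This is clear if $\theta'\ge\pi/2$. Otherwise the angle at $u'$ is obtuse, so $\|u'-p'\|\le\|p'-q'\|\le B\|p-q\|$. With $N=Dh^{-1}(u')$, we have
$$\|(u-p)-N(u'-p')\|\le\frac B{2L}\|u'-p'\|^2,\qquad\|N(u'-p')\|\ge\frac{\|u'-p'\|}B.$$
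So the angle between $u-p$ and $N(u'-p')$ is at most $\pi B^3\|p-q\|/(2L)$. The same holds for $q-u$ and $N(q'-u')$. The linear map $N$ multiplies angles by at most its condition number, which is at most $B^2$. This proves (9).

If $\theta\ge\kappa'\|p-q\|$ and $\kappa'L\ge2\pi B^3$, then (9) gives $\theta'\ge\kappa'\|p'-q'\|/(2B^3)$. This holds for every $t$, and the corners stay distinct, so each cell with a corner in $S$ stays proper. The other cells do not move. Lemma 1 completes the proof. ∎

Let $\mathcal D$ be the set of smooth, strictly positive probability densities on $U$ that equal 1 near $\partial U$. We need two facts about it.

First, every $f\in\mathcal D$ equals $J_\Phi$ for some $\Phi\in\mathcal G$. This is Moser's construction [14]: choose a smooth field $w$, compactly supported in $\operatorname{int}U$, with $\operatorname{div}w=f-1$, and take the flow of $w/((1-t)f+t)$.

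Second, every probability density bounded away from $0$ and $\infty$ is an almost everywhere limit of elements of $\mathcal D$ that are uniformly bounded away from $0$ and $\infty$. To see this, set it equal to 1 near $\partial U$, mollify, and correct the mass by a small multiple of a fixed bump function.

The area-preserving case of the next lemma is known; see Brenier and Gangbo [6]. We include a proof for completeness.

**Lemma 5.** *If $I(\gamma)<\infty$, there are $\Phi_n\in\mathcal G$ with $\gamma_{\Phi_n}\to\gamma$ and $I(\gamma_{\Phi_n})\to I(\gamma)$. If $\gamma_2=\lambda$, they can be taken to preserve area.*

*Proof.* Suppose first that $\gamma_2=\lambda$. Divide $U$ into $k^2$ equal squares $U_i$. The matrix $k^2\gamma(U_i\times U_j)$ is doubly stochastic, so it is a mixture of permutation matrices. Round the weights to multiples of $n^{-2}$, keeping their sum equal to 1, and divide each $U_i$ into $n^2$ small squares. For large $n$, this gives a permutation of the small squares that carries from $U_i$ to $U_j$ an area arbitrarily close to $\gamma(U_i\times U_j)$.

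Every permutation is a product of transpositions of adjacent small squares. Since $k$ is arbitrary, it suffices to realise one such transposition, up to a set of small area, by an area-preserving element of $\mathcal G$.

Take the union of the two squares to be $[-2a,2a]\times[-a,a]$, and put $h(p)=(p_1/2a)^{2j}+(p_2/a)^{2j}$. On the curve $\{h=t\}$, the flow of $\nabla^\perp h$ has some period $P(t)$, and it takes $p$ to $-p$ in time $P(t)/2$. Let $\chi$ be smooth, compactly supported in $(0,1)$ and equal to $P/2$ on $[\delta,1-\delta]$. The field $\chi(h)\nabla^\perp h$ is divergence free, and its time-one map is $p\mapsto-p$ on $\{\delta\le h\le1-\delta\}$. For large $j$ and then small $\delta$, this set fills almost all of the rectangle, as required.

Next suppose that $\gamma_2$ has a density $f\in\mathcal D$. Choose $\Theta\in\mathcal G$ with $J_\Theta=f$. Applying $\Theta$ to the second coordinate turns $\gamma$ into a measure with uniform marginals. Approximate that measure using area-preserving maps $\Xi_n\in\mathcal G$. Then $\Phi_n=\Theta^{-1}\circ\Xi_n$ satisfies $\gamma_{\Phi_n}\to\gamma$ and $(\Phi_n)_\#\lambda=\gamma_2$.

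In general, let $g$ be the density of $\gamma_2$. Truncate $g$ above and below, normalise, and approximate as described before the lemma. This gives $f_n\in\mathcal D$ tending to $g$ in $L^1$, with $H(f_n\lambda)\to H(\gamma_2)$. Changing the second coordinate on an event of probability $\|f_n-g\|_1/2$ turns $\gamma$ into an element of $\Gamma$ with second marginal $f_n\lambda$. A diagonal argument finishes the proof. ∎

### 3.3. Large deviations

We state the large deviation principle in its Laplace form; see [8] for the relation between the two forms.

**Theorem 2.** *Let $F:\mathcal P\to\mathbb R$ be continuous.*

(a) *If $\kappa$ satisfies (6), then*
$$\frac1m\log\int_{A(S,\kappa)}e^{-mF(\gamma_y)}\,\nu(\mathrm dy)\to s-\min_{\mathcal P}(F+I).$$

(b) *The same holds with $A(S)$ in place of $A(S,\kappa)$, provided that the minimum of $F$ over $\Gamma$ is attained at some $\gamma$ with $\gamma_2=\lambda$.*

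*Proof.* *Lower bound in* (a). Fix $\Phi\in\mathcal G$ and $\varepsilon>0$, and take $A_M$ from Proposition 1. For large $L$, Lemma 4 and (6) give $\Phi_LA_M\subseteq A(S,\kappa)$. On $A_M$ we have $\|y_v-v\|/L\le2M/L$. So, uniformly over $y\in A_M$,
$$\gamma_{\Phi_Ly}\to\gamma_\Phi,\qquad\frac1m\sum_{v\in S}\log J_\Phi(y_v/L)\to\int\log J_\Phi\,\mathrm d\lambda=-I(\gamma_\Phi).$$
Restrict the integral to $\Phi_LA_M$ and use (8). With high probability, the left side of (a) is at least
$$s-2\varepsilon-F(\gamma_\Phi)-I(\gamma_\Phi).$$
Lemma 5 gives the lower bound.

*Upper bound in* (a). We first show that, whenever $a<H(\mu)$, there is a continuous function $\psi$ on $U$ with
$$\int\psi\,\mathrm d\mu>a,\qquad\int_{A(S,\kappa)}\exp\Big(\sum_{v\in S}\psi(y_v/L)\Big)\,\nu(\mathrm dy)\le e^{(s+o(1))m}.\tag{10}$$

Suppose that $H(\mu)<\infty$, so that $\mu$ has a density. By (7) and bounded convergence, there is an $f\in\mathcal D$ with $\int\log f\,\mathrm d\mu>a$. Take $\psi=\log f$, and choose $\Phi\in\mathcal G$ with $J_\Phi=f$. By Lemma 4, for large $L$ the second integral in (10) equals $\nu(\Phi_LA(S,\kappa))\le Z(S)$. Proposition 1 gives (10).

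Suppose instead that $H(\mu)=\infty$. For any continuous, strictly positive probability density $f$, Lemma 3 gives
$$\int_{A(S)}\prod_{v\in S}f(y_v/L)\,\nu(\mathrm dy)\le\frac{(KL^2)^m}{m!}\le(eK)^m$$
as soon as $m\ge L^2$. Take $\psi=\log f+s-\log(eK)$. By (7), $f$ can be chosen so that $\int\psi\,\mathrm d\mu>a$. This proves (10).

Now put $b=\min(F+I)-\varepsilon$. For each $\gamma\in\Gamma$, apply (10) with $\mu=\gamma_2$ and $a=b-F(\gamma)$. The resulting set
$$O=\Big\{\gamma'\in\mathcal P:F(\gamma')+\int\psi\,\mathrm d\gamma'_2>b\Big\}$$
is an open neighbourhood of $\gamma$. By (10), the drawings with $\gamma_y\in O$ contribute at most $e^{(s-b+o(1))m}$ to the integral in (a). Finitely many of these sets cover $\Gamma$, and with high probability their union contains every $\gamma_y$. Letting $\varepsilon\to0$ proves (a).

Under the hypothesis of (b), $\min(F+I)=\min_\Gamma F$. The lower bound follows from (a). With high probability $F(\gamma_y)\ge\min_\Gamma F-\varepsilon$ for every $y$, so Proposition 1 gives the upper bound. ∎

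For independent uniform points, the corresponding rate is the relative entropy of $\gamma$ with respect to $\lambda\otimes\lambda$. That rate is $H(\gamma_2)$ plus the mutual information between the two coordinates, and it is infinite for every deterministic map. Theorem 2 says that (D1)–(D3) remove exactly the mutual information term.

### 3.4. Results for macroscopic noise

We now allow the noise to be centred at points $u_v\in S$ other than the template vertices. Say that a family $u=(u_v)_{v\in S}$, possibly random, has *profile* $\Psi$ if $\gamma_u\to\gamma_\Psi$. For example, if $\Psi$ is continuous, then $u_v=L\Psi(v/L)$ has profile $\Psi$. This covers a smoothly transformed Voronoi tessellation, a situation mentioned in Remark 4.2 of [4].

Let $\rho$ be an absolutely continuous probability measure on $U$, let $\tau>0$, and let $W_2$ denote the quadratic Wasserstein distance. Put
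$$\mathcal J_\tau(\rho)=\min_\mu\Big\{H(\mu)+\frac{W_2^2(\rho,\mu)}{2\tau^2}\Big\},\tag{11}$$
where the minimum is over probability measures on $U$. It is attained at a unique $\mu^*$, by lower semicontinuity and strict convexity. The passage from $\rho$ to $\mu^*$ is one step, of length $\tau^2$, of the scheme of [10] for $\partial_t\rho=\Delta\rho$.

By Brenier's theorem [5], the optimal coupling of $\rho$ and $\mu^*$ is unique and is given by the gradient $T$ of a convex function. We take $T:U\to U$ to be a Borel selection of the subgradient, so that $T$ is continuous almost everywhere.

**Theorem 3.** *Let $u$ have profile $\Psi$, where $\rho=\Psi_\#\lambda$ is absolutely continuous. Fix $\tau>0$ and let $\kappa$ satisfy (6). Given the template and $u$, take independent points $y_v\sim\mathrm N(u_v,\tau^2L^2I)$ for $v\in S$, and $y_v$ uniform on $B_v$ for $v\notin S$. Let $p_L$ be the probability that (D1)–(D3) hold. Then*
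$$\frac1m\log p_L+\log(2\pi\tau^2L^2)\to s-\mathcal J_\tau(\rho).\tag{12}$$
*If $y$ is drawn from this distribution conditioned on (D1)–(D3), then $y$ has profile $T\circ\Psi$, and*
$$\frac1m\sum_{v\in S}\|y_v/L-T(u_v/L)\|^2\to0.\tag{13}$$
*If $\rho=\lambda$, then $T$ is the identity, $\mathcal J_\tau(\rho)=0$, and all these conclusions also hold with (D3) omitted.*

*Proof.* Put
$$R(y)=\sum_{v\in S}\frac{\|y_v-u_v\|^2}{2\tau^2L^2},\qquad F_\Psi(\gamma)=\frac1{2\tau^2}\int\|b-\Psi(a)\|^2\,\gamma(\mathrm da,\mathrm db).$$
Choose a continuous $\Psi':U\to U$ with $\int\|\Psi-\Psi'\|\,\mathrm d\lambda<\delta$. The squared distance on $U$ is 3-Lipschitz in each argument, so $|F_\Psi-F_{\Psi'}|\le3\delta/(2\tau^2)$ on $\Gamma$. Since $\delta$ is arbitrary, $F_\Psi$ is continuous on $\Gamma$.

As $u$ has profile $\Psi$, with high probability $m^{-1}\sum_v\|u_v/L-\Psi'(v/L)\|<\delta$. On this event, $|R(y)/m-F_{\Psi'}(\gamma_y)|\le3\delta/(2\tau^2)$ for all $y\in A(S)$. Apply Theorem 2(a) and let $\delta\to0$. For every continuous $F$, we get
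$$\frac1m\log\int_{A(S,\kappa)}e^{-R(y)-mF(\gamma_y)}\,\nu(\mathrm dy)\to s-\min_\Gamma(F+F_\Psi+I).\tag{14}$$

If $(a,b)$ has law $\gamma\in\Gamma$, then $(\Psi(a),b)$ is a coupling of $\rho$ and $\gamma_2$. Hence
$$F_\Psi(\gamma)+I(\gamma)\ge\frac{W_2^2(\rho,\gamma_2)}{2\tau^2}+H(\gamma_2)\ge\mathcal J_\tau(\rho).$$
Equality holds throughout exactly when $\gamma_2=\mu^*$ and $b=T(\Psi(a))$ almost surely, that is, when $\gamma=\gamma_{T\circ\Psi}$. Taking $F=0$ in (14) gives (12).

Let $\mathcal C\subset\mathcal P$ be a nonempty closed set not containing $\gamma_{T\circ\Psi}$, and let $F$ be the distance to $\mathcal C$. The minimum in (14) is attained. It exceeds $\mathcal J_\tau(\rho)$, because $F$ is nonnegative and is positive at the unique minimiser of $F_\Psi+I$. The conditional probability that $\gamma_y\in\mathcal C$ is at most the conditional mean of $e^{-mF(\gamma_y)}$, which tends to zero by (14). Thus $y$ has profile $T\circ\Psi$.

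The profiles of $u$ and $y$ determine the limit of the empirical distribution of $(v,u_v,y_v)/L$. It is the law of $(a,\Psi(a),T(\Psi(a)))$ with $a\sim\lambda$. Since $T$ is bounded and continuous $\rho$-almost everywhere, (13) follows.

Finally let $\rho=\lambda$. The integral of $e^{-R}$ over $A(S)$ lies between its integral over $A(S,\kappa)$ and $Z(S)$. Both are $e^{(s+o(1))m}$, which gives (12) without (D3). Jensen's inequality, used as in Theorem 1, shows that the conditional mean of $R$ is $o(m)$. This gives (13), and hence the profile of $y$. ∎

The conclusion of Theorem 3 has the same form as its hypothesis, since $\mu^*$ has a density. So any fixed number of successive conditioned perturbations, each centred at the previous drawing, reproduces that many steps of the scheme (11).

For an example needing no margin, let $u_v$ be the mirror image of $v$ in a midline of $S$. The centres then reverse the orientation of every cell inside $S$, whereas by Lemma 1 no permitted drawing reverses any. Nevertheless, the conditioned drawing follows the mirror image to within $o(L)$ in root mean square. At exponential order, the probability of (D1) and (D2) is the same as for noise centred at the template itself.

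## 4. Generalizations

**Remark 4.1.** The Poisson assumption enters Theorems 1–3 only through stationarity, mixing, the structure of the cells and Lemma 2. The theorems therefore hold for any stationary mixing tessellation by bounded convex polygons, meeting side to side and three at each vertex, that satisfies Lemma 2 when scaled to have vertex intensity 2. Only $s$ depends on the template. The rate function $I$ and the map $T$ do not.

**Remark 4.2.** The clamp can be made much tighter. Shrink the discs of the vertices outside $S$ by a factor $\eta=\eta(L)\in(0,1]$. The construction in Proposition 1 works for all positions of these vertices in their discs, and Lemmas 3 and 4 are unchanged. The volume $Z(S)$ grows by a factor of at most $\eta^{-2k}$, where $k$ counts the outside vertices sharing a cell with a vertex in $S$. By Lemma 2(b), $k=O(L\log L)$ in probability. So Theorems 1–3 hold whenever $\log(1/\eta)=o(L/\log L)$.

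The statements that assume (D3) also hold when the outside vertices are fixed exactly. With high probability, by (4), every vertex within distance $\log L$ of $S$ has $e_v\ge L^{-3}$, and by stationarity none lies within $L^{-3}$ of $\partial S$. Take a drawing with fixed outside vertices and margin $1/L$, and a triple $p,u,q$ as in (D3) containing an outside vertex. Either $\pi-\angle puq\ge\pi/2$, or $pq$ is the longest side of the triangle and $\pi-\angle puq\ge L^{-4}$.

Moving the outside vertices by at most $L^{-8}$ changes these angles by $O(L^{-5})$, so every cell stays proper. The volume of such drawings is therefore at most the value of $Z(S)$ for $\eta=L^{-8}$. This supplies the bound used in (10), and the rest of the argument is unchanged.

**Remark 4.3.** For the model of [4] exactly as defined there, with fixed boundary vertices and no margin, we can prove only an averaged form of Theorem 1(b). It holds for any fixed nuclei giving a trivalent template in a convex window $S$. Let $r_v\in(0,1]$ be radii such that disturbances with $\|z_v\|\le r_v$ always satisfy (C2) and (C3), and put $Z_\sigma=(2\pi\sigma^2)^m/c(\sigma^2)$.

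The derivative of $\log Z_\sigma$ with respect to $\log\sigma$ is $\sigma^{-2}\mathrm E_\sigma\sum_v\|z_v\|^2$, where $\mathrm E_\sigma$ is the prior mean. The proof of Lemma 3 gives $Z_\sigma\le(eK|S|/m)^m$, while $Z_1\ge\prod_v\pi r_v^2e^{-1/2}$. Hence
$$\int_1^\infty\frac{\mathrm E_\sigma\sum_v\|z_v\|^2}{m\sigma^2}\,\frac{\mathrm d\sigma}\sigma\le\log\frac{e^{3/2}K|S|}{\pi m}+\frac2m\sum_v\log\frac1{r_v}.$$
For a family of templates on which the right side is bounded, the noise can thus retain a given positive fraction of its variance only on a set of values of $\sigma\ge1$ of bounded logarithmic measure.

**Remark 4.4.** We do not know whether Theorem 1 holds with exactly fixed boundary vertices and no margin, or whether (D3) can be removed from Theorem 3 when $\rho\ne\lambda$. The lower bound in Theorem 2(a) holds without (D3). The upper bound needs a new idea, since a smooth map need not preserve (D2) when there are very long edges or very flat gaps. The value of $s$ and the true order of the disturbances in Theorem 1(b) are also open. Finally, our results do not cover the joint prior of Section 3 of [4], under which the conditioning also changes the distribution of the nuclei.
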